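# The Optimal Error of Finite-Memory Hypothesis Testing with a Known Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant machine with $M$ states reads $n$ independent samples and must tell which of two distributions produced them. Hellman and Cover found the optimal error for $n=\infty$. We address the finite-sample problem, posed in the 1970s, for every fixed $M$. For any non-singular pair of distributions, we bound the optimal error from above and below by one explicit function of the two tails of the likelihood ratio. For Gaussian, exponential and Poisson data this gives the exact error exponent. For unit-variance Gaussians at distance $\Delta$ and every $M\ge3$, we also determine the prefactor: the optimal sum of the two error probabilities is asymptotic to $e^{-\Delta^2/2}Le^{-L}$, where $L=(2M-3)\Delta\sqrt{2\ln n}$. If the machine must be accurate at all times after $n$, the coefficient $2M-3$ drops to $M-1$.

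## 1 Introduction

*Finite-memory testing* is the task of deciding between two distributions when all that is remembered of the data is one of $M$ states, updated by the same rule at every step. Hellman and Cover (1970) solved it for an infinite stream. The best achievable sum of the two error probabilities is $2/(1+\Gamma^{(M-1)/2})$, where $\Gamma$ is the largest likelihood ratio divided by the smallest. For Gaussian, exponential or Poisson data $\Gamma=\infty$, so the formula gives zero already for two states and says nothing about the value of memory. The reason is that nearly optimal machines move only on extremely informative observations, for which they may wait arbitrarily long.

In this paper, the number of samples $n$ is finite and known to the designer. Think of a sensor with a few states that must report, after $n$ noisy measurements, whether a signal is present. Reacting only to rare measurements makes each move reliable, but the sensor may then fail to move in time. On the other hand, it need not be in steady state at time $n$, so it can use irreversible moves that would be fatal on an infinite stream. A lower bound must therefore cover transient and periodic machines, which an analysis of stationary distributions does not.

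Our contributions are the following: **1)** we identify the function of the two distributions that governs the optimal error for each fixed $M$; **2)** we derive an asymptotic equivalent of the optimal error in the Gaussian case for all $M\ge3$; **3)** we show that, in this case, knowing $n$ multiplies the error exponent by exactly $(2M-3)/(M-1)$.

**Related work.** The finite-sample problem goes back to Flower and Hellman (1972) and Cover, Freedman and Hellman (1976). The latter is the closest work. It shows that a time-invariant machine can profit from knowing $n$, partially describes the optimal rule, and finds that the Gaussian error decays on the scale $\exp(-\sqrt{\ln n})$. We claim no novelty for this scale or for the two-state Gaussian case. To our knowledge, neither the optimal exponent for general $M$ nor a formula for general distributions was known.

The survey of Berg, Ordentlich and Shayevitz (2024) notes that machines can be tailored to each $n$, and adopts a definition of risk that excludes this. Results on deterministic machines (Berg et al., 2020) and adversarial samples (Managoli and Prabhakaran, 2026) concern the limiting error. Wilson (2014) studies a geometrically distributed sample size. Machines whose rule may change with time (Cover, 1969; Braverman, Garg and Zamir, 2021) form a stronger model, since they have a free clock.

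Spanning-tree formulas were used for finite-memory lower bounds in steady state by Leighton and Rivest (1986). We use their forest version and convert it into statements about one prescribed time.

## 2 Preliminaries

**Finite-memory tests.** Let $P,Q$ be distributions on a common space. A *test* is a measurable function $\varphi$ with values in $[0,1]$, and $P\varphi=\int\varphi\,dP$. A machine on $V=\{1,\dots,M\}$, $M\ge2$, consists of a start state $s$, tests $\varphi_{ij}$ with $\sum_j\varphi_{ij}=1$, and a partition of $V$ into accepting and rejecting states. On a sample $\xi$ it moves from $i$ to $j$ with probability $\varphi_{ij}(\xi)$.

The state $X_t$ is thus a Markov chain with kernel $P(i,j)=P\varphi_{ij}$ or $Q(i,j)=Q\varphi_{ij}$. The error is
$$\delta=\mathbb P_P(X_n\text{ rejects})+\mathbb P_Q(X_n\text{ accepts}),$$
and $\delta_M(n)$ is its infimum over all machines. Randomizing the start state or the decision does not help, since $\delta$ is affine in each.

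**Assumption 1.** The overlap $\omega=1-d_{\rm TV}(P,Q)$ is positive.

For $v\in(0,1]$ define
$$\ell_P(v)=\frac1v\min_{P\varphi=v}Q\varphi,\qquad h_P(v)=\frac1v\max_{P\varphi=v}Q\varphi,$$
and define $\ell_Q,h_Q$ by exchanging $P$ and $Q$. By the Neyman–Pearson lemma, the extrema are attained by thresholding the likelihood ratio at its two ends. We have $\ell_P\le1\le h_P$. Scaling a test down shows that $\ell_P$ is nondecreasing and $h_P$ is nonincreasing. Scaling down or enlarging a test also gives
$$Q\varphi\ge\ell_P(v)P\varphi\ \text{ if }P\varphi\ge v,\qquad Q\varphi\le h_P(v)\max\{P\varphi,v\}.\tag{1}$$
Our results are stated in terms of the nondecreasing function
$$\Phi(v)=\min\left\{\frac{\ell_P(v)^{M-1}}{h_P(v)^{M-2}},\ \frac{\ell_Q(v)^{M-1}}{h_Q(v)^{M-2}}\right\}.$$

**Technical tools.** A *forest* $F$ is an acyclic set of edges $i\to j$, $i\ne j$, with at most one edge out of each state. States with no outgoing edge are *roots*, and the edges lead each state to its root. For a kernel $K$ and $u>0$, let
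$$w_K(F)=u^{\#\text{roots}}\prod_{e\in F}K(e),\qquad Z_K=\sum_Fw_K(F).$$
Let $D=(1+u)I-K$ and $R_K=uD^{-1}$. Then $R_K=\mathbb E[K^\tau]$, where $\mathbb P(\tau=t)=u(1+u)^{-t-1}$ for $t\ge0$. We write $D[U]$ for the principal submatrix on $U\subseteq V$.

**Proposition 1** (matrix-forest theorem; Chaiken, 1982; Chebotarev and Agaev, 2002)**.** *We have $\det D[U]=\sum_F u^{\#\text{roots in }U}\prod_{e\in F}K(e)$, summed over forests whose edges all start in $U$. In particular $\det D=Z_K$. Moreover, $Z_KR_K(a,b)$ is the total weight of the forests in which $b$ is the root of $a$.*

We also need a classical fact from additive number theory.

**Proposition 2** (Schnirelmann; see Nathanson, 1996, Ch. 7)**.** *If a set $B$ of positive integers satisfies $|B\cap[1,r]|\ge\alpha r$ for all integers $r\ge1$, with $\alpha>0$, then every positive integer is a sum of at most $2\lceil1/\alpha\rceil$ elements of $B$.*

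## 3 The General Case

### 3.1 A Ladder Machine

Fix $f,b>0$ with $f+b\le1$. Choose Neyman–Pearson tests $\varphi^+,\varphi^-$ with $\varphi^++\varphi^-\le1$ and
$$P\varphi^+=f,\quad Q\varphi^+=f\ell_P(f),\qquad P\varphi^-=b,\quad Q\varphi^-=b\,h_P(b).$$

> **Algorithm 1: Ladder$(f,b)$.** Start in state $1$. On each sample $\xi$:
> - from $i<M$, move to $i+1$ with probability $\varphi^+(\xi)$;
> - from $1<i<M$, move to $i-1$ with probability $\varphi^-(\xi)$;
> - otherwise stay.
>
> Accept if and only if the final state is $M$.

This is the chain of Hellman and Cover with one end made absorbing.

**Lemma 1.** *Let $\mu=f^{-1}\sum_{j=0}^{M-2}(M-1-j)(b/f)^j$. For every $\varepsilon\in(0,1)$, the error of Ladder$(f,b)$ is at most*
$$nf\Big(\frac fb\Big)^{M-2}\frac{\ell_P(f)^{M-1}}{h_P(b)^{M-2}}+\frac1\varepsilon e^{-(1-\varepsilon)n/\mu}.$$

The proof is in App. A. The exponents in $\Phi$ count the $M-1$ upward and $M-2$ downward moves.

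### 3.2 Optimality

The next theorem, proved in App. B, shows that the same function limits every machine.

**Theorem 1.** *Under Asm. 1 there is $C=C(M,\omega)$ such that, for all $n\ge1$ and $v\in(0,1/2]$,*
$$e^{-C(1+nv)}\,\Phi(v)\ \le\ \delta_M(n)\ \le\ nv\,\Phi(v)+2e^{-nv/M^2}.$$

**Sketch of the proof.** Take a forest of maximal weight for each hypothesis, and suppose $Z_Q\ge Z_P$. The $P$-forest leads from the start to an accepting state $x$. If the $Q$-forest leads from $x$ to a rejecting state, the machine can take this route under $P$ and arrive exactly at time $n$. This costs $M-1$ likelihood ratios.

Otherwise, $x$ leads to acceptance under $Q$ as well. The $Q$-chain then keeps two outcomes apart, either in different trees or in different phases of a cycle. In both cases its forest has at most $M-2$ informative edges. Reaching $x$ under $Q$ therefore costs at most $(M-1)+(M-2)$ likelihood ratios. Prop. 2 lets us complete these routes into trajectories of length exactly $n$.

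Taking $v=1/n$ on the left and $v=C'\ln n/n$ on the right gives the following.

**Corollary 1.** *If $\Phi(v)\ge v^A$ for some $A$ and all small $v$, there are constants $c,C'>0$ such that, for large $n$,*
$$c\,\Phi(1/n)\le\delta_M(n)\le C'\ln n\cdot\Phi(C'\ln n/n).$$

**Remark (rates).** Standard tail estimates give the following exponents, where $a>1$.

| $P$ | $Q$ | $\ln(1/\delta_M(n))\sim$ |
|---|---|---|
| $\mathcal N(\Delta,1)$ | $\mathcal N(0,1)$ | $(2M-3)\Delta\sqrt{2\ln n}$ |
| $\mathcal N(0,a)$ | $\mathcal N(0,1)$ | $(M-1)(a-1)\ln n$ |
| Exponential, rate $1$ | Exponential, rate $a$ | $(M-1)(a-1)\ln n$ |
| Poisson$(a\theta)$ | Poisson$(\theta)$ | $(M-1)\ln a\cdot\ln n/\ln\ln n$ |

For instance, in the third row $\ell_P(v)=v^{a-1}$, $h_P\le a$, $\ell_Q\ge1/a$ and $h_Q(v)=v^{1/a-1}$. In the last three rows the likelihood ratio is unbounded on one side only, so downward moves contribute only a constant factor.

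## 4 The Gaussian Case

Let $P=\mathcal N(\Delta,1)$ and $Q=\mathcal N(0,1)$ with $\Delta>0$. By symmetry we may drop the subscripts of $\ell$ and $h$. Let $G$ be the standard normal upper tail. If $v=G(z)$, then $v\ell(v)=G(z+\Delta)$ and $vh(v)=G(z-\Delta)$. Since $z=\sqrt{2\ln(1/v)}+o(1)$ as $v\to0$,
$$\ell(v)\sim e^{-\Delta^2/2-\Delta\sqrt{2\ln(1/v)}},\qquad h(v)\sim e^{-\Delta^2/2+\Delta\sqrt{2\ln(1/v)}}.\tag{2}$$
Put
$$\gamma=e^{\Delta\sqrt{2\ln n}},\qquad L=(2M-3)\ln\gamma,\qquad\Phi_n=e^{-\Delta^2/2}e^{-L}.$$
If $\ln(nv)=o(\sqrt{\ln n})$, then $\ell(v)\sim e^{-\Delta^2/2}/\gamma$, $h(v)\sim e^{-\Delta^2/2}\gamma$ and $\Phi(v)\sim\Phi_n$. If $\ln(nv)=O(\sqrt{\ln n})$, these relations hold up to constant factors. Thm. 1 thus places $\delta_M(n)$ between constant multiples of $\Phi_n$ and $L\Phi_n$. We close this gap in App. C.

**Theorem 2.** *For every fixed $M\ge3$ and $\Delta>0$, as $n\to\infty$,*
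$$\delta_M(n)\sim L\Phi_n=(2M-3)\Delta\sqrt{2\ln n}\ \exp\Big(-\frac{\Delta^2}2-(2M-3)\Delta\sqrt{2\ln n}\Big).$$

**Sketch of the proof.** A machine with error $O(L\Phi_n)$ must nearly attain equality in the proof of Thm. 1. Up to exchanging the hypotheses, this forces one accepting state to be essentially absorbing. If the machine has error $\delta$, this state is entered under $Q$ at rate at most about $\delta/n$. Comparing forests shows that, under $P$, the probability of rejection then decays at rate at most about $\delta/(n\Phi_n)$. Hence $\ln(1/\delta)$ is at most about $\delta/\Phi_n$.

To measure the value of knowing $n$, let $\bar\delta_M(n)$ be the infimum over machines of the largest error at any time $t\ge n$. App. D proves the following finite-time form of the Hellman–Cover bound.

**Proposition 3.** *For every fixed $M\ge2$ and $\Delta>0$, $\bar\delta_M(n)=\Theta(\gamma^{-(M-1)})$.*

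**Remark (value of the horizon).** A machine that knows only a lower bound on the sample size needs $2M-2$ states to match the exponent of $M$ states with known $n$. Knowing the horizon is thus worth almost one bit of memory.

## 5 Conclusion and Extensions

For fixed memory, the finite-sample error is governed by the two tails of the likelihood ratio, and a ladder with one absorbing end is nearly optimal. For Gaussian data it is asymptotically optimal, including the constant. Three questions remain: *(1)* our constants deteriorate quickly with $M$, so the results do not describe the regime where $M$ grows with $n$; *(2)* for polynomial tails, Cor. 1 leaves a power of $\ln n$ undetermined; *(3)* we do not treat more than two hypotheses.

## References

- Berg, T., Ordentlich, O., and Shayevitz, O. (2024). Statistical inference with limited memory: A survey. arXiv:2312.15225.
- Berg, T., Shayevitz, O., and Ordentlich, O. (2020). Binary hypothesis testing with deterministic finite-memory decision rules. arXiv:2005.07445.
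- Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. ECCC TR21-083.
- Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3.
- Chebotarev, P. and Agaev, R. (2002). Forest matrices around the Laplacian matrix. *Linear Algebra Appl.*, 356.
- Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40.
- Cover, T. M., Freedman, M. A., and Hellman, M. E. (1976). Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 30.
- Flower, R. A. and Hellman, M. E. (1972). Hypothesis testing with finite memory in finite time. *IEEE Trans. Inf. Theory*, 18.
- Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.*, 41.
- Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.
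- Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 32.
- Managoli, M. A. and Prabhakaran, V. M. (2026). Memory constrained adversarial hypothesis testing. arXiv:2605.12063.
- Nathanson, M. B. (1996). *Additive Number Theory: The Classical Bases*. Springer.
- Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica*, 82.

## A Proof of Lemma 1

Let $r=f\ell_P(f)/(b\,h_P(b))$. Under $Q$, the vector $(r^{i-1})_{i<M}$ satisfies detailed balance on $\{1,\dots,M-1\}$, so one step of the chain killed at $M$ can only decrease it. It also dominates the initial distribution. Hence $Q^t(1,M-1)\le r^{M-2}$ for all $t$, and the probability of absorption by time $n$ is at most $nf\ell_P(f)r^{M-2}$.

Under $P$, the mean time $t_i$ to go from $i$ to $i+1$ satisfies $t_1=1/f$ and $t_i=1/f+(b/f)t_{i-1}$. The absorption time $T$ therefore has mean at most $\sum_it_i=\mu$ from every state. We use Khas'minskii's moment argument. The Green matrix $\mathcal G$ of the killed chain has row sums at most $\mu$, and $\mathbb E\binom{T+k-1}{k}=(\mathcal G^k\mathbf 1)(1)\le\mu^k$. With $z=(1-\varepsilon)/\mu$, summing against $z^k$ gives $\mathbb E(1-z)^{-T}\le1/\varepsilon$. Thus $\mathbb P(T>n)\le e^{-zn}/\varepsilon$. ∎

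## B Proof of Theorem 1

The upper bound is Lem. 1 with $f=b=v$ and $\varepsilon=1/2$, applied to $(P,Q)$ and to $(Q,P)$. Here $\mu=M(M-1)/(2v)$. We prove the lower bound.

### B.1 Preliminaries

The first lemma uses the standard factorization of a loop-erased path (Lawler and Limic, 2010, Ch. 9).

**Lemma 2.** *Let $N,q$ be positive integers and $u=1/N$. If the path in $F$ from $a$ to its root $b$ has $d$ edges, then*
$$\sum_{t<MN,\ t\equiv d\ (\mathrm{mod}\ q)}K^t(a,b)\ \ge\ (2q)^{-M}N\,\frac{w_K(F)}{Z_K}.$$

*Proof.* Write the path as $a=v_0,\dots,v_d=b$. Let $V_i=V\setminus\{v_0,\dots,v_{i-1}\}$, $p_i(t)=K[V_i]^t(v_i,v_i)$ and $g_i=\sum_{t<N,\,q\mid t}p_i(t)$.

Consider the times in one residue class modulo $q$ within an interval of $N$ consecutive integers. By the Markov property at the first visit to $v_i$ at such a time, the sum of $p_i$ over these times is at most $g_i$. Since $(1+u)^N\ge2$, Cramer's rule gives
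$$\frac{\det D[V_{i+1}]}{\det D[V_i]}=\sum_{t\ge0}(1+u)^{-t-1}p_i(t)\le2qg_i .$$
By Prop. 1, $w_K(F)\le u\det D[V_{d+1}]\prod_{i<d}K(v_i,v_{i+1})$. Telescoping yields
$$N\frac{w_K(F)}{Z_K}\le(2q)^M\prod_{i<d}K(v_i,v_{i+1})\prod_{i\le d}g_i .$$
The two products sum the probabilities of trajectories that follow the path and make, at each $v_i$, a closed walk in $V_i$ whose length is a multiple of $q$ below $N$. These trajectories are distinct, because each closed walk ends at the last visit to $v_i$. Their lengths are below $MN$ and congruent to $d$. ∎

**Lemma 3.** *Let $p_t=H^t(b,b)$ for a kernel $H$. If $p_1\ge\varepsilon$ and $\sum_{t<N}p_t\ge\varepsilon N$, then $p_t\ge(\varepsilon/4)^{18\lceil t/N\rceil/\varepsilon}$ for all $t$.*

*Proof.* The function $U(r)=\sum_{t<r}p_t$ is subadditive by the Markov property, so $U(r)\ge\varepsilon r/2$ for $r\le N$. Let $B$ contain every $t\ge1$ with $p_t\ge\varepsilon/4$ or $t>N$. For $r\le N$,
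$$|B\cap[1,r]|\ge\max\{1,\varepsilon r/4-1\}\ge\varepsilon r/8,$$
and the last bound persists for $r>N$. By Prop. 2, each $t\le N$ is a sum of at most $18/\varepsilon$ elements of $B$, all at most $N$. Conclude with $p_{t+t'}\ge p_tp_{t'}$. ∎

Fix a machine and $\eta\in(0,M^{-M}]$. Let $q=M!$, let $N$ be an integer with $q\le N\le n/(5M)$, and put $u=1/N$. Positive constants $c,C$ depend only on $M,\omega,\eta$. We write $\lambda$ for a factor $e^{-Cn/N}$, where $C$ may change from line to line.

**Idle edges.** Since $\sum_j\min\{P(i,j),Q(i,j)\}\ge\omega$, we can choose a map $\sigma:V\to V$ such that $P(i,\sigma(i))$ and $Q(i,\sigma(i))$ are at least $\omega/M$. Call the transitions $i\to\sigma(i)$ *idle*.

Under both hypotheses, the machine is in $s'=\sigma^{n\bmod q}(s)$ at time $n\bmod q$ with probability at least $c$. All trajectories constructed below begin this way, so the remaining time is a multiple of $q$.

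If $a$ is at distance $d$ from its root $b$ in a forest $F$, define $F(a)=\sigma^{2q-d}(b)$. This state lies on a cycle of $\sigma$, so it is fixed by $\sigma^q$.

**Heavy forests.** For $K\in\{P,Q\}$, call $F$ *$K$-heavy* if $w_K(F)\ge\eta Z_K$. There are at most $M^M$ forests, so one of maximal weight is heavy. Every edge of a $K$-heavy forest has $K(e)\ge\eta u$, because deleting it multiplies the weight by $u/K(e)$. Hence (1) gives
$$w_Q(F)\ge\ell_P(\eta u)^{|F|}\,w_P(F)\quad\text{if $F$ is $P$-heavy},\tag{3}$$
and likewise with $P$ and $Q$ exchanged.

For any forest $F$, let $F^-$ be obtained by deleting the edges with $P(e)<u$. If $F$ has $k$ non-idle edges, then (1) gives
$$w_Q(F)\le C\,h_P(u)^k\,w_P(F^-)\le C\,h_P(u)^kZ_P.\tag{4}$$

**Lemma 4.** *Let $K\in\{P,Q\}$, let $F$ be a forest, and let $b=F(a)$.*

- *(Move.) For some multiple $t\le2MN$ of $q$, $K^t(a,b)\ge c\,w_K(F)/Z_K$.*
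- *(Wait.) If $F$ is $K$-heavy, then $K^t(b,b)\ge\lambda$ for every multiple $t\le n$ of $q$.*

*Proof.* Append $2q-d$ idle steps to the trajectories of Lem. 2. This gives
$$\sum_{t\le2MN,\ q\mid t}K^t(a,b)\ge cN\,w_K(F)/Z_K,$$
and the first claim follows. By the Markov property, the sum does not decrease when $a$ is replaced by $b$. Also $K^q(b,b)\ge(\omega/M)^q$. For heavy $F$, Lem. 3 therefore applies to $H=K^q$, with $\varepsilon=c$ and with $\lfloor2MN/q\rfloor+1$ in place of $N$. ∎

The initial idle steps and two moves take at most $q+4MN\le n$ steps. One wait then brings the total to exactly $n$.

### B.2 Core of the proof

**Lemma 5.** *Suppose $Z_Q\ge Z_P$. Let $F_P$ be $P$-heavy, let $F_Q$ be $Q$-heavy, and put $x=F_P(s')$. Then either $\delta\ge\lambda\,\ell_Q(\eta u)^{M-1}$, or all of the following hold:*

1. *$x$ and $F_Q(x)$ accept, and $F_Q(s')$ rejects;*
2. *$\delta\ge\lambda\,w_Q(F_P)/Z_Q$;*
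3. *$Z_Q\le C\,h_P(u)^{M-2}Z_P$.*

*Proof.* If $x$ rejects, moving to $x$ and waiting under $P$ gives $\delta\ge\lambda$. The same argument under $Q$ applies if $F_Q(s')$ accepts. If $F_Q(x)$ rejects, then under $P$ we move to $x$, wait, and move by $F_Q$ so as to arrive at time $n$. By (3),
$$\delta\ge\lambda\frac{w_P(F_Q)}{Z_P}\ge\lambda\frac{w_P(F_Q)}{Z_Q}\ge\lambda\,\ell_Q(\eta u)^{M-1}.$$
In the remaining case claim 1 holds. Under $Q$, move by $F_P$ to $x$, move by $F_Q$ to $F_Q(x)$, and wait. This proves claim 2.

If $F_Q$ has at least two roots, it has at most $M-2$ edges, and claim 3 follows from (4). Otherwise $F_Q$ is a tree. The distinct states $F_Q(x)$ and $F_Q(s')$ both lie on the $\sigma$-cycle reached from its root, so this cycle has length at least two.

Let $i$ be a state of this cycle farthest from the root of $F_Q$. Then $i$ is not the root, and the tree path from $\sigma(i)$ avoids $i$. Replacing the edge out of $i$ by $i\to\sigma(i)$ gives a tree with an idle edge and $Q$-weight at least $(\omega/M)\eta Z_Q$. Applying (4) to this tree proves claim 3. ∎

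By exchanging the hypotheses and the decisions we may assume $Z_Q\ge Z_P$. In the second alternative of Lem. 5, claims 2 and 3 together with (3) give $\delta\ge\lambda\,\ell_P(\eta u)^{M-1}/h_P(u)^{M-2}$. Both alternatives thus imply
$$\delta\ge e^{-Cn/N}\Phi(\eta/N).$$

Take $\eta=M^{-M}$. If $n\ge5Mq$ and $v\le\eta/q$, choose $N=\lfloor\min\{\eta/v,\ n/(5M)\}\rfloor$. Then $\eta/N\ge v$ and $n/N\le C(1+nv)$, as required. Otherwise $n\le C(1+nv)$, and the claim follows from $\Phi\le1$ and $\delta\ge1-d_{\rm TV}(P^{\otimes n},Q^{\otimes n})\ge\omega^n$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Fix $\varepsilon\in(0,1)$. Choose $f$ with $nf\varepsilon^{M-2}=L/(1-\varepsilon)^3$, and let $b=f/\varepsilon$. Then $\mu\le f^{-1}\varepsilon^{-(M-2)}(1-\varepsilon)^{-2}$, so $(1-\varepsilon)n/\mu\ge L$. Lem. 1 and (2) give
$$\delta_M(n)\le(1+o(1))(1-\varepsilon)^{-3}L\Phi_n+e^{-L}/\varepsilon .$$
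The last term is $o(L\Phi_n)$. Let $\varepsilon\to0$.

### C.2 Lower bound

It suffices to consider a sequence of machines with $\delta\le2L\Phi_n$. We use App. B with $N=\lfloor n/\sqrt L\rfloor$, so that $nu\sim\sqrt L$ and $\lambda=\gamma^{-o(1)}$. By symmetry assume $Z_Q\ge Z_P$. Write $A\succeq B$, or $B\preceq A$, for $A\ge B\gamma^{-o(1)}$, where the $o(1)$ depends only on $M,\Delta,\eta$. In this notation $\delta\preceq\gamma^{-(2M-3)}$.

**Step 1 (structure of heavy forests).** Fix $\eta$ and any heavy forests $F_P,F_Q$. Since $M-1<2M-3$, the second alternative of Lem. 5 holds for large $n$. Its claims 2 and 3 give
$$\prod_{e\in F_P}\frac{Q(e)}{P(e)}\preceq\delta\,\frac{Z_Q}{Z_P}\preceq\gamma^{-(M-1)}.$$
Each factor is at least $\ell(P(e))\ge\ell(\eta u)\succeq1/\gamma$. Hence $F_P$ is a tree, and each of its edges has $\ell(P(e))\preceq1/\gamma$. By (2), this means $P(e)\le n^{-1+o(1)}$, so $Z_P\le n^{-M+o(1)}$.

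A single idle edge with $\sigma(i)\ne i$ would form a forest of weight at least $cu^{M-1}>Z_P$. Thus $\sigma$ is the identity, $s'=s$, and $F(a)$ is the root of $a$. In particular, $x$ is the root of $F_P$.

Let $W$ be the tree of $F_Q$ containing $x$. Its root accepts, while the root of $s$ rejects. So $k=M-|W|\ge1$, and $F_Q$ has $j\le k-1$ edges outside $W$. Define two forests:

- $F'$ uses the edges of $F_P$ that start outside $W$, and the edges of $F_Q$ that start in $W$. It is a tree rooted at $F_Q(x)$.
- $F''$ uses the edges of $F_Q^-$ that start outside $W$, and the edges of $F_P$ that start in $W$. It is acyclic, since no edge of $F_Q$ enters $W$ from outside.

Under $Q$, move by $F'$ and wait at $F_Q(x)$. Cancelling common edges and using (1),
$$\delta\succeq\frac{w_Q(F')}{w_Q(F_Q)}\ge\frac{\ell(\eta u)^k}{h(u)^j}\cdot\frac{w_P(F_P)}{w_P(F'')}\succeq\gamma^{-(k+j)}.$$
This forces $k=M-1$ and $j=M-2$. So $F_Q$ belongs to the family $\mathcal F$ of forests in which $x$ is isolated and the other states form one tree with a rejecting root.

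The state $x$ is both the root of $F_P$ and the only accepting root of $F_Q$. It therefore depends on neither choice of heavy forest, nor on $\eta$. Let $\mathcal T$ be the family of trees rooted at $x$ whose edges all have $P(e)\ge u/L$. For large $n$ it contains every $P$-heavy forest. Non-heavy forests carry at most a fraction $M^M\eta$ of the weight, and $\eta$ is arbitrary. Hence
$$\sum_{F\in\mathcal T}w_P(F)\sim Z_P,\qquad\sum_{F\in\mathcal F}w_Q(F)\sim Z_Q.\tag{5}$$
From now on $\eta=M^{-M}$.

**Step 2 ($x$ is nearly absorbing under $Q$).** Suppose $Q(x,i)\ge1/(nL)$ for some $i\ne x$. Adding this edge to $F_Q$ gives a tree $F^+$ with a rejecting root and $w_Q(F^+)\succeq Z_Q$. All its edges have $Q(e)\ge1/(nL)$. Under $P$, move to $x$, wait, and move by $F^+$. By (1),
$$\delta\succeq\frac{w_P(F^+)}{Z_P}\succeq\gamma^{-(M-1)}\frac{w_Q(F^+)}{Z_Q}\succeq\gamma^{-(M-1)},$$
a contradiction. So once the $Q$-chain reaches $x$, it stays there until time $n$ with probability at least $1-M/L$. With $T$ the hitting time of $x$,
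$$\delta\ge(1-o(1))\,\mathbb P_Q(T\le n).\tag{6}$$

**Step 3 (rate of absorption under $Q$).** Let $\kappa=\sum_{F\in\mathcal F}w_P(F)/Z_P$. In the second sum of (5), bound each edge by $Q(e)\le h(u/L)(P(e)+u/L)$ and expand the products. Each term containing a factor $u/L$ is at most $1/L$ times the $P$-weight of a subforest. Therefore
$$Z_Q\le(1+o(1))\,h(u/L)^{M-2}(\kappa+C/L)Z_P .$$

For $a\ne x$, let $r_u(a)=\mathbb E_Q[(1+u)^{-T}\mid X_0=a]$. This is the entry $(a,x)$ of $R_K$ when $K$ is the kernel $Q$ with $x$ made absorbing. Prop. 1, (1) and (5) give
$$r_u(a)\ge\frac{\sum_{F\in\mathcal T}w_Q(F)}{Z_Q}\ge(1-o(1))\frac{\Phi_n}{\kappa+C/L}.\tag{7}$$

Prop. 1 also gives $r_{u/2}(a)\le2^Mr_u(a)$. Put $t_*=\lceil n/L^{1/4}\rceil$. The contribution of $\{T>t_*\}$ to $r_u(a)$ is at most $\big(\frac{1+u/2}{1+u}\big)^{t_*}r_{u/2}(a)=o(r_u(a))$. So (7) also holds for
$$g(a)=\mathbb E_Q[(1+u)^{-T};\,T\le t_*\mid X_0=a].$$
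By the Markov property and $\sum_{i\ge1}(1+u)^{-i}=1/u$,
$$(n-t_*)\,\mathbb P_Q(T>n)\min_{a\ne x}g(a)\le\sum_{t=0}^{n-t_*}\mathbb E_Q[g(X_t);T>t]\le\frac{\mathbb P_Q(T\le n)}u .$$
By (6), $\mathbb P_Q(T>n)\to1$, and we obtain $\kappa+C/L\ge(1-o(1))\,nu\,\Phi_n/\delta$. The right side is at least $(1-o(1))/(2\sqrt L)$, so the term $C/L$ is negligible. With $\nu=u/\kappa$, for large $n$,
$$\kappa\ge\frac1{3\sqrt L},\qquad n\nu\le(1+o(1))\frac{\delta}{\Phi_n}\le3L.\tag{8}$$

**Step 4 (rejection under $P$).** Let $m_i$ be the part of $\kappa$ coming from forests whose rejecting root is $i$. By Prop. 1, $R_P(a,i)\ge m_i$ for every $a\ne x$. Choose a rejecting state $y$ with $m_y\ge\kappa/M$. Let $k=\lceil\ln L\rceil$, and let $\tau_k$ be a sum of $k$ independent copies of $\tau$. Then
$$\mathbb E[P^{\tau_k}(y,y)]=R_P^k(y,y)\ge\frac{\kappa^k}M,\qquad\mathbb E(1-\nu)^{\tau_k}=\Big(\frac u{u+\nu}\Big)^k\le\kappa^k.\tag{9}$$
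Put $t_1=k/(8\nu)$ and $t_2=k^3N=o(n)$. For large $n$,
$$\mathbb P(\tau_k\le t_1)\le u^k\binom{\lfloor t_1\rfloor+k}k\le\Big(\frac{e\kappa}8+eu\Big)^k\le\Big(\frac\kappa2\Big)^k,\qquad\mathbb P(\tau_k>t_2)\le k2^{-k^2}.$$
Both are $o(\kappa^k)$, since $\kappa^k\ge3^{-k}e^{-k^2/2}$ by (8). Comparing the two expectations in (9), some $t\in(t_1,t_2]$ must satisfy
$$P^t(y,y)\ge\frac{(1-\nu)^t}{2M}.$$

We have $s\ne x$, so $R_P(s,y)\ge\kappa/M$. Since $\mathbb P(\tau>t_2)=o(\kappa)$, some $t_0\le t_2$ satisfies $P^{t_0}(s,y)\ge\kappa/(2M)$.

Likewise $R_P(y,y)\ge\kappa/M$. Summing over intervals of length $N$ as in Lem. 2 gives $\sum_{i<N}P^i(y,y)\ge\kappa N/(2M)$. Also $P(y,y)\ge\omega/M$, because $\sigma$ is the identity. Lem. 3 with $\varepsilon=c/\sqrt L$ shows that, for every $r\le t_2$,
$$P^r(y,y)\ge\exp(-Ck^3\sqrt L\ln L)=e^{-o(L)}.$$

**Step 5 (conclusion).** Write $n=t_0+it+r$ with $0\le r<t$. By (8), $i\le8n\nu/k=o(L)$ and $n\nu^2=o(1)$. Since $y$ rejects,
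$$\delta\ge P^{t_0}(s,y)\,\big(P^t(y,y)\big)^i\,P^r(y,y)\ge e^{-n\nu-o(L)}.$$
But $\delta\le e^{-L+o(L)}$, so $n\nu\ge(1-o(1))L$. By (8), $\delta\ge(1-o(1))L\Phi_n$. ∎

## D Proof of Proposition 3

*Lower bound.* Suppose the error is at most $\delta$ at all times $t\ge n$. Take $u=\gamma^{-M}/n$, so that $\mathbb P(\tau<n)\le\gamma^{-M}$. The error at the random time $\tau$ is then at most $\delta+2\gamma^{-M}$.

Assume $Z_Q\ge Z_P$. Let $F$ maximize $w_Q$, and let $b$ be the root of $s$ in $F$. If $b$ accepts, the error at time $\tau$ is at least $R_Q(s,b)\ge M^{-M}$. Otherwise, by Prop. 1 and (3), which holds for any $u\le1$, it is at least
$$R_P(s,b)\ge w_P(F)/Z_Q\ge c\,\ell(M^{-M}u)^{M-1}.$$
By (2), both cases give $\delta=\Omega(\gamma^{-(M-1)})$.

*Upper bound.* We tune the machine of Hellman and Cover (1970). Let $v=\gamma^{2M}/n$, $\rho=\gamma^{-M}$ and $\ell=\ell(v)=\Theta(1/\gamma)$. Move up with a test of masses $(v,v\ell)$ under $(P,Q)$, and down with a test of masses $(v\ell,v)$. Multiply the probabilities of leaving states $1$ and $M$ by $\rho$. Start in $1$ and accept only in $M$.

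Under $P$, the stationary distribution $\pi$ is proportional to $(1,\rho\ell^{-1},\dots,\rho\ell^{-(M-2)},\ell^{-(M-1)})$. Started in $M$, the chain has law at most $\pi/\pi(M)$ at all times, so it is outside $M$ with probability $O(\gamma^{-(M-1)})$. The mean time to reach $M$ from $1$ is $O(1/(\rho v))=O(n\gamma^{-M})$. By Markov's inequality, $M$ is reached by time $n$ except with probability $O(\gamma^{-M})$.

Under $Q$, the symmetric stationary bound applies from the start state $1$. The error is thus $O(\gamma^{-(M-1)})$ at all times $t\ge n$. ∎
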